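# Index Policies for Locally Correlated Search without the Granularity Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

We study forward-looking search over a Markov payoff landscape when the decision maker chooses where to sample inside each unexplored region. Gori and Khounsari [2026] prove that a Gittins index policy is optimal when a fixed protocol makes this choice for her. Under their integrability condition, we show that it suffices for each region to have one experiment that is best against every safe option. With finite menus, this is also necessary for any priority ranking to remain optimal alongside simple outside opportunities.

Our main result covers search that is not indexable. Suppose payoffs are bounded, experiments produce no revenue, and locations come from a countable set and stay available until sampled. We construct a protocol in which each region uses only its own state and a list inherited from its parent. Its index policy earns at least the flexible optimum, from every state, if experiments are faster by a factor $\kappa$ of order $\log(1/(1-\delta))$. At equal speed, a policy of this kind has at most $\kappa$ times the optimal Bayesian regret. Some loss is unavoidable: Brownian R&D with free choice of location is not indexable at any parameter values.

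## 1 Introduction

This paper asks what index policies can achieve in correlated search when the searcher controls the location of her experiments. Gori and Khounsari [2026], henceforth GK, consider landscapes with stationary independent increments and impose a *granularity constraint*: the searcher picks a region, and a fixed protocol picks the point. Their Theorem 1 states that a Gittins index policy is then optimal. Without the constraint they give counterexamples, but neither a characterization nor a performance guarantee. We provide both.

Theorem 1 replaces the granularity constraint by a weaker condition, on any Markov landscape satisfying GK's integrability requirement. An index policy is optimal if each region has an experiment that is best against every safe option at which exploring is worthwhile. GK's theorem is the case of one experiment per region. With finite menus the condition is also necessary, provided the ranking must accommodate safe options and one-shot trials. Necessity holds even if the ranking only selects the region and the location may depend on the whole history.

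Theorem 2, our main result, needs no such condition. It assumes the timing of GK's R&D application, bounded payoffs, and countably many locations that stay available until sampled. We let each region inherit a weighted list of locations from its parent. Its experiment and its index are then fixed when it is created and do not respond to later learning elsewhere. One such protocol matches the best flexible policy from every state, if its experiments run $\kappa$ times faster. The factor depends only on the discount factor $\delta$, and it is of order $\log(1/(1-\delta))$ as $\delta\to1$. With no change of speed, we obtain a factor-$\kappa$ bound on Bayesian regret.

Finally, we show that Brownian R&D with free choice of location is not indexable for any discount factor, cost, drift or positive volatility. Hence $\kappa$ cannot be replaced by one. We do not know whether it can be replaced by a larger constant, and we make no claim about the cost of computing the protocol.

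### 1.1 Literature review

Search on a random landscape goes back to Jovanovic and Rob [1990] and Callander [2011]. Index theorems for arms that generate new arms include Whittle [1981], Weiss [1988] and Wu and Zhou [2013]. Zhang [2026] solves search on a given tree through a recursion for the capped values of Kleinberg et al. [2016]. In our problem the searcher also chooses the tree.

Arms with internal choices are called superprocesses. The condition in Theorem 1 and the associated value formula are due, for ordinary superprocesses, to Whittle [1980]. Glazebrook [1982] studies the necessity of the condition, and Brown and Smith [2013] show that the formula is always an upper bound. Theorem 1 carries these ideas to regions that split, with unbounded payoffs, and derives necessity from a ranking of regions alone.

Closest to Theorem 2 is the work on policies that fix local choices in advance. Scully and Doval [2024] and Chawla et al. [2024] combine guarantees for single processes into global ones. Chawla et al. [2025] show that such policies earn a fraction $1-1/e$ of the optimum when selecting among independent processes. Those processes do not split. In our setting a region and all its descendants form one process, so its local policy is already a flexible search problem, and applying a constant-factor bound at every split would compound the loss. Our bound does not depend on the number of splits.

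Bisection is a standard method for maximizing a Brownian path [Grill et al., 2018], and it reaches any of $N$ locations in about $\log_2N$ steps. Our factor does not depend on the number of locations or on any regularity of the landscape. The weighted medians in our protocol are borrowed from binary search trees [Mehlhorn, 1975].

## 2 The General Model of Flexible Search

### 2.1 Search Environment

A landscape $\Psi$ on $\mathbb R_+$ or $\mathbb N_0$ is drawn once. The decision maker (DM) knows its law and $\Psi_0$. The locations she has observed cut the rest of the domain into *regions*: bounded gaps and one frontier. The state $z$ of a region lists the locations and values of its endpoints. As in GK, we restrict attention to reachable states.

**Assumption 1.** *Given any finite set of observations, the landscapes in distinct regions are independent, and the law inside a region is a Borel function of its state.*

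This holds for Markov processes, and in particular under GK's assumption of independent increments. Stationarity is not required.

Each region has a countable *menu* $A(z)$ of experiments, enumerated in a Borel way. An experiment is a distribution over locations in the region. Regions with empty menus are discarded. The granularity constraint says that every menu is a singleton. A *local protocol* is a Borel rule $\sigma$ that chooses from $A(z)$, possibly at random, as a function of $z$ alone.

### 2.2 Arms and the Search Objective

Using a known alternative of value $y$ pays $u(y,1)$. An experiment that reveals $y$ pays $u(y,0)-c$. In each period the DM activates one arm $z$ with an action $a$. She receives the expected payoff $R(z,a)$, and $z$ is replaced by a random finite multiset $D(z,a)$. The other arms do not change. There are three kinds of arm:

- A *safe arm* $\mathsf S(q)$ pays $q$ and reproduces itself.
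- A *region* is replaced by $\mathsf S(u(y,1))$ and the subregions on either side of the sampled point.
- A *trial* pays a fixed amount $r$ and is replaced by $\mathsf S(\xi)$, where $\xi$ is an independent integrable random variable.

Trials are outside opportunities, needed only for the converse in Theorem 1.

A *portfolio* $m$ is a nonempty finite multiset of arms, and $+$ denotes multiset union. Its normalized value is

$$W(m)=\sup_\pi\ \mathbb E^\pi_m\Big[(1-\delta)\sum_{t\ge0}\delta^tR(z_t,a_t)\Big],\qquad\delta\in(0,1).$$

Define the tail bound

$$\eta_T(m)=\sup_\pi\ \mathbb E^\pi_m\Big[(1-\delta)\sum_{t\ge T}\delta^t|R(z_t,a_t)|\Big].$$

**Assumption 2.** *For every region $z$, $\eta_0(z)<\infty$ and $\eta_T(z)\to0$ as $T\to\infty$.*

This is GK's integrability condition, applied to single regions and to policies that may choose from the menus.

### 2.3 Indexability and Optimal Search

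Write $f_m(q)=W(m+\mathsf S(q))$. In the portfolio $z+\mathsf S(q)$, the value of starting with arm $z$ and action $a$ is

$$g_z(q,a)=(1-\delta)R(z,a)+\delta\,\mathbb Ef_{D(z,a)}(q).$$

The *index* of $z$ is $I(z)=\min\{q:f_z(q)=q\}$. For singleton menus it is GK's Gittins index, by their Lemma 6.

Lemma 1 in Appendix A provides a random variable $X_m$, the *equivalent payoff* of $m$, such that $f_m(q)=\mathbb E\max\{X_m,q\}$. Let $\bar X(m)$ be the maximum of independent variables $X_z$, one for each arm $z\in m$.

**Definition 1.** *Search is* indexable *if there is a real function $J$ on arms such that, in every portfolio, every arm maximizing $J$ is optimal to activate with some action. That action may depend on the whole portfolio.*

**Definition 2.** *An experiment $a\in A(z)$ is* dominant *if $g_z(q,a)=f_z(q)$ for all $q<I(z)$.*

**Theorem 1.** *Under Assumptions 1 and 2, the following are equivalent.*

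*(a) Every region has a dominant experiment.*

*(b) There is a deterministic local protocol $\sigma$ such that any policy that always activates an arm of maximal index, using $\sigma$, is optimal from every portfolio.*

*When they hold, search is indexable and $W(m)=\mathbb E\bar X(m)$. Conversely, if menus are finite and search is indexable, then (a) and (b) hold.*

The only experiment in a singleton menu is dominant, so Theorem 1 contains GK's theorem. It also connects the two failures in their examples. With finite menus, if the best location in some region must change with the safe option, then no ranking of arms is optimal in all portfolios.

## 3 Free Choice of Location and Approximate Indexability

### 3.1 The Guarantee

We now let the DM choose points and make no assumption about dominance.

**Assumption 3.** *Each menu $A(z)$ is a set of locations from a fixed countable set. When one location in $A(z)$ is sampled, every other location in $A(z)$ belongs to the menu of the subregion containing it.*

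This covers free choice among integer or rational locations. It also covers the menus of GK's Section 3, where the DM may sample any integer within distance $k$ of an observed one. After deleting a null set of states, sampling two locations of a region gives the same joint law in either order. We take this deletion as made.

**Assumption 4.** *Experiments produce no revenue, so $u(y,0)=0$. The function $v(y)=u(y,1)+c$ takes values in a bounded interval $[0,\bar v]$.*

The lower bound is harmless if the initial product earns at least $-c$, since worse products need never be used. We add $c$ to all payoffs, so that experiments pay zero and a known product pays $v(y)$. In this section, portfolios consist of regions and nonnegative safe arms.

A safe arm that is optimal once is optimal forever. Therefore

$$W_\delta(m)=\sup\ \mathbb E[\delta^\tau v_\tau],\tag{1}$$

where $\tau$ is the number of experiments performed and $v_\tau$ is the best known payoff after them.

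An *agenda* for a region $z$ is a finitely supported weight function $w$ on $A(z)$. An *agenda protocol* chooses a location as a function of $(z,w)$. It assigns agendas to the subregions as a function of $(z,w)$ and the outcome. Initial agendas are empty. An agenda thus depends only on the experiments that created the region.

Under a protocol $\sigma$, the pairs $(z,w)$ are arms with singleton menus. By Theorem 1, their Gittins index policy is optimal among policies that follow $\sigma$. Let $W^\sigma_\beta(m)$ be its payoff at discount factor $\beta$. Set

$$H=\frac1{1-\delta},\qquad n=\lceil4H\ln H\rceil,\qquad L=1+\lfloor\log_{3/2}(3n)\rfloor,\qquad\kappa=\kappa(\delta)=2L.$$

**Theorem 2.** *Suppose Assumptions 1, 3 and 4 hold.*

*(i) There is an agenda protocol $\sigma$ such that*

$$W^\sigma_{\delta^{1/\kappa}}(m)\ \ge\ W_\delta(m)\qquad\text{for every portfolio }m.$$

*(ii) There is a randomized local protocol, with no agenda, for which the same holds with $2n$ in place of $\kappa$.*

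The discount factor $\delta^{1/\kappa}$ describes experiments that take a fraction $1/\kappa$ of a period, at the same cost per unit of time. The theorem also gives a comparison at equal speed. Let $v^*$ be the supremum of $v(\Psi_x)$ over the countable set of locations. The *regret* of a policy is $\mathbb Ev^*$ minus its payoff.

**Corollary 1.** *Under Assumptions 1, 3 and 4, there is an agenda protocol whose index policy has, after every history, at most $\kappa$ times the smallest regret of any flexible policy. Both regrets are computed at the same $\delta$.*

Assumption 4 can be relaxed in two directions, at some cost in the conclusion.

**Corollary 2.** *Suppose Assumptions 1 and 3 hold.*

*(i) Keep Assumption 4 but let $v$ be unbounded above. For every $m$ and every number below $W_\delta(m)$, some agenda protocol and index policy earn at least that number at discount factor $\delta^{1/\kappa}$.*

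*(ii) Suppose instead that, after adding a constant to all payoffs, $0\le u(y,0)-c\le u(y,1)\le\bar v$. Let $\varepsilon\in(0,1)$, $\delta_1=1-\varepsilon(1-\delta)$ and $\beta=\delta_1^{1/\kappa(\delta_1)}$. Some agenda protocol satisfies $W^\sigma_\beta(m)\ge(1-\varepsilon)W_\delta(m)$ for every $m$.*

Part (i) covers Brownian R&D at rational locations when the initial product earns at least $-c$. Part (ii) covers the timing of GK's career application when utility is bounded.

### 3.2 The Protocol

Appendix B assigns to each region a *shortlist* $x_1(z),\dots,x_n(z)\in A(z)$, with repetitions allowed. Informally, the shortlist contains a good location for every outside option. The region does not know which outside option is relevant, so the protocol keeps all of these locations within a few experiments' reach.

Agendas have total weight at most $3/4$. At $(z,w)$ the protocol does the following.

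1. It adds weight $1/(4n)$ at each $x_j(z)$, so that the total is at most one.
2. It samples the leftmost weighted median. This is a point of positive weight with at most half of the total strictly on each side.
3. It gives each subregion the weights inside it, multiplied by $3/2$.

The new agendas have total weight at most $3/4$, and they are feasible by Assumption 3.

To *chase* a location $x$ is to keep activating the region containing $x$ until $x$ is sampled. Suppose $x$ is on the shortlist of $z$ and is still unsampled after $k$ steps of a chase. Its agenda weight is then at least $(3/2)^k/(4n)$ and at most $3/4$, so $k\le L-1$. Hence

$$\text{a chase of a shortlisted location takes at most $L$ experiments.}\tag{2}$$

A chase splits the region at other points along the way. The main step of the proof, Lemma 4, shows that these extra splits cannot lower a suitable upper bound on the flexible value.

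## 4 Brownian R&D and the Failure of Indexability

Let $\Psi$ be a Brownian motion with any drift and with volatility $\nu>0$. A known product pays $y$, and an experiment pays $-c$. The DM may sample any point of a gap, or alternatively any rational point.

**Proposition 1.** *For every $\delta\in(0,1)$, $c\ge0$ and $\nu>0$, there are gaps $z_1,z_2$ and numbers $q<q'$, both at least as large as all endpoint payoffs, with the following property. In $z_1+z_2+\mathsf S(q)$ it is strictly best to start with $z_2$. In $z_1+z_2+\mathsf S(q')$ it is strictly best to start with $z_1$. In particular, search is not indexable.*

The proof is in Appendix C. The inequalities are strict and the maximum of a Brownian bridge is integrable, so the reversal survives truncating payoffs to $[-c,N]$ for large $N$. Under any protocol, the indices of the two gaps do not depend on the safe option. Theorem 2 is therefore false with $\kappa=1$.

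## Appendix A Indexability

This appendix uses only the arm description in Section 2.2. It therefore also applies to regions with agendas.

Assumption 2 holds for safe arms and trials, and it passes to unions of portfolios. Indeed, with $K=\lfloor T/2\rfloor$, the descendants of $m$ contribute at most $\eta_K(m)+\delta^{T-K}\eta_0(m)$ from date $T$ on, however they are interleaved with other arms (compare GK's Corollary 2).

Actions are countable and tails vanish uniformly. Backward induction and passage to the limit therefore give the usual facts: $W$ is Borel and satisfies the Bellman equation, and $\delta^T\mathbb E\eta_0(m_T)\le\eta_T(m_0)$ under every policy. We also use the following *verification principle*, which follows by iteration. If $V\ge-\eta_0$ and

$$V(m)\ge(1-\delta)R(z,a)+\delta\,\mathbb EV(m-z+D(z,a))\quad\text{for all }m,\ z\in m,\ a,\tag{3}$$

then $V\ge W$.

**Lemma 1.** *Every portfolio $m$ has an integrable equivalent payoff $X_m$, and $\mathbb EX_m\ge W(m)$. For an arm $z$, the index is finite, $X_z\le I(z)$, and $f_z(q)=\max\{q,\sup_ag_z(q,a)\}$.*

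*Proof.* The payoff of a fixed policy is affine in $q$ with slope in $[0,1]$. Hence $f_m$ and $g_z(\cdot,a)$ are convex, nondecreasing and 1-Lipschitz.

Activating $\mathsf S(q)$ yields $(1-\delta)q+\delta f_m(q)$. So $f_m(q)$ is the larger of $q$ and the best payoff from starting in $m$. For $q\ge0$ the latter is at most $\eta_0(m)+\delta q$, and thus $f_m(q)=q$ for large $q$. Also $f_m\ge W(m)$.

It follows that the right derivative of $f_m$ is a distribution function. A variable $X_m$ with this distribution satisfies $\mathbb E(X_m-q)^+=f_m(q)-q$ and $\mathbb EX_m=\lim_{q\to-\infty}f_m(q)\ge W(m)$. The remaining claims follow. □

The first inequality below is the bound of Brown and Smith [2013]. The second adapts the threshold argument of Samuel-Cahn [1984].

**Lemma 2.** *With independent equivalent payoffs, $W(m_1+\dots+m_k)\le\mathbb E\max_iX_{m_i}$. Moreover, $\mathbb E\bar X(m)\le4\eta_0(m)$.*

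*Proof.* The case $k=1$ is in Lemma 1. For $k\ge2$, keep descendants in their parent's group and let $V=\mathbb E\max_iX_{m_i}$. For each $i$ we have $V=\mathbb Ef_{m_i}(Y)$, where $Y=\max_{j\ne i}X_{m_j}$. Averaging the Bellman inequality for $m_i+\mathsf S(q)$ over $q=Y$ gives (3) for the arms in group $i$. Since $V\ge W(m_1)\ge-\eta_0(m_1+\dots+m_k)$, verification applies.

For the second claim, fix $q>2\eta_0(m)$ and $\epsilon>0$. Let $z_1,\dots,z_k$ be the arms of $m$ with $f_{z_i}(q)>q$. For each, choose an $\epsilon$-optimal policy for $z_i+\mathsf S(q)$ that earns more than $q$ and switches permanently to $\mathsf S(q)$ at a time $\tau_i\le\infty$. Let $\rho_i$ be its expected normalized payoff before $\tau_i$, and let $p_i=1-\mathbb E\delta^{\tau_i}$. Then

$$\rho_i\ge qp_i\qquad\text{and}\qquad f_{z_i}(q)-q\le\rho_i+\epsilon.$$

Running these policies one after another, each until its switching time, shows that

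$$\sum_i\rho_i\prod_{j<i}(1-p_j)\le\eta_0(m).$$

Hence $q\big(1-\prod_j(1-p_j)\big)\le\eta_0(m)$, so $\prod_j(1-p_j)\ge1/2$ and $\sum_i\rho_i\le2\eta_0(m)$. Therefore

$$\mathbb E\bar X(m)\le q+\sum_i\big(f_{z_i}(q)-q\big)\le q+2\eta_0(m)+k\epsilon.$$

Let $\epsilon\downarrow0$ and $q\downarrow2\eta_0(m)$. □

*Proof of Theorem 1.* We proceed in three steps.

*Step 1: (a) implies (b) and the value formula.* Let $\sigma(z)$ be the first dominant experiment in $A(z)$. This choice is Borel, since dominance can be checked at rational $q$. The only action of a safe arm or a trial is also dominant. By continuity, $g_z(q,\sigma(z))=f_z(q)$ for all $q\le I(z)$.

Let $z$ have maximal index in $m$. Put $D=D(z,\sigma(z))$ and $Y=\bar X(m-z)$. Since $Y\le I(z)$, dominance and Lemma 2 give

$$\begin{aligned}\mathbb E\bar X(m)=\mathbb Ef_z(Y)&=(1-\delta)R(z,\sigma(z))+\delta\,\mathbb EW(D+\mathsf S(Y))\\&\le(1-\delta)R(z,\sigma(z))+\delta\,\mathbb E\bar X(m-z+D).\end{aligned}$$

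If $m=\{z\}$, the same inequality follows by taking $Y=q$ and letting $q\to-\infty$.

Iterate along an index policy. By Lemma 2, the remainder after $T$ periods is at most $4\eta_T(m)$, which tends to zero. The policy therefore earns at least $\mathbb E\bar X(m)$. Lemma 2 also gives $\mathbb E\bar X(m)\ge W(m)$, so the policy is optimal and $W(m)=\mathbb E\bar X(m)$.

*Step 2: (b) implies (a) and indexability.* For (a), apply (b) to $z+\mathsf S(q)$ with $q<I(z)$. For indexability, take $J=I$.

*Step 3: the converse.* Suppose menus are finite and $J$ satisfies Definition 1. Fix a region $z$. Let $I(z)-\xi$ be exponentially distributed. For $r<I(z)$, let $\mathsf T$ be the trial with payoff $r$ and outcome $\xi$.

In $\mathsf T+\mathsf S(q)$, activating $\mathsf T$ yields $(1-\delta)r+\delta\,\mathbb E\max\{\xi,q\}$. This is less than $q$ at $q=I(z)$, and hence at some $q<I(z)$. For this $q$, the trial is not optimal in $\mathsf T+\mathsf S(q)$, and the safe arm is not optimal in $z+\mathsf S(q)$. Thus $J(\mathsf T)<J(\mathsf S(q))<J(z)$. It follows that $z$ is optimal in $z+\mathsf T$, with some experiment $a_r$.

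We have $f_{\mathsf T}(q)\le(1-\delta)\max\{r,q\}+\delta\,\mathbb E\max\{\xi,q\}$ for every $q$. By Lemma 2, every portfolio $D$ then satisfies

$$W(D+\mathsf T)\le\mathbb Ef_{\mathsf T}(X_D)\le(1-\delta)f_D(r)+\delta\,\mathbb Ef_D(\xi).$$

So starting with $(z,a_r)$ in $z+\mathsf T$ yields at most $(1-\delta)g_z(r,a_r)+\delta\,\mathbb Eg_z(\xi,a_r)$. Starting with $\mathsf T$ yields $(1-\delta)r+\delta\,\mathbb Ef_z(\xi)$. Since the former start is optimal,

$$\delta\,\mathbb E\big[f_z(\xi)-g_z(\xi,a_r)\big]\le(1-\delta)\big(f_z(r)-r\big).$$

The right side vanishes as $r\uparrow I(z)$. The menu is finite, so some $a$ has $\mathbb E[f_z(\xi)-g_z(\xi,a)]=0$. The integrand is continuous and nonnegative, and $\xi$ has full support below $I(z)$. Hence $a$ is dominant. □

## Appendix B Free Choice of Location

Write $X\preceq Y$ if $\mathbb E\max\{X,q\}\le\mathbb E\max\{Y,q\}$ for all $q$. For nonnegative variables it suffices to check $q\ge0$. This order is preserved by mixtures. It is also preserved by taking the maximum with an independent variable, as one sees by conditioning on that variable.

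### B.1 An Upper Bound on Flexible Search

A *valuation* $U$ assigns to each region $z$ a random variable $U_z\in[0,\bar v]$ whose law is Borel in $z$. Set $U_{\mathsf S(q)}=q$. Let $\bar U(m)$ be the maximum of independent variables $U_z$, $z\in m$, with $\bar U(\varnothing)=0$.

For $x\in A(z)$, let $U_z^x=\bar U(D(z,x))$, where the outcome at $x$ is random. For distinct $b,x\in A(z)$, define $U_z^{b,x}$ in the same way after sampling both locations. The order of sampling does not matter. Write

$$\varphi_z(q)=\mathbb E\max\{U_z,q\},\qquad\varphi_z^x(q)=\mathbb E\max\{U_z^x,q\}.$$

Construct valuations $U^k$ by setting $U^0_z=0$ and

$$\varphi_z^{k+1}(q)=\max\Big\{q,\ \delta\sup_{x\in A(z)}\varphi_z^{k,x}(q)\Big\},\qquad q\ge0.$$

The right side is convex, nondecreasing, 1-Lipschitz, and equal to $q$ for $q\ge\bar v$. Its right derivative therefore defines a law on $[0,\bar v]$. This law is Borel in $z$ because menus are countable.

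**Lemma 3.** *The valuations $U^k$ increase in the order $\preceq$ to a valuation $U$ satisfying*

$$\varphi_z(q)=\max\Big\{q,\ \delta\sup_{x\in A(z)}\varphi_z^x(q)\Big\},\qquad q\ge0.\tag{4}$$

*Moreover, $W_\delta(m)\le\mathbb E\bar U(m)$ for every portfolio $m$.*

*Proof.* The recursion preserves $\preceq$, and $U^0_z\preceq U^1_z$. So $\varphi_z^k$ increases to a function $\varphi_z$ of the same form. Convergence of these convex functions implies weak convergence of the laws. Bounded convergence then gives $\varphi_z^{k,x}\uparrow\varphi_z^x$. Increasing limits commute with suprema, which proves (4).

Let $V(m)=\mathbb E\bar U(m)$. For a region $z\in m$ and $Y=\bar U(m-z)$, we have $V(m)=\mathbb E\varphi_z(Y)\ge\delta\,\mathbb E\varphi_z^x(Y)$, which is (3). For a safe arm $\mathsf S(q)\in m$, (3) follows from $V(m)\ge q$. Verification completes the proof. □

From now on $U$ denotes this limit. The next lemma says that a free observation at any feasible location cannot lower it.

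**Lemma 4.** *For $b\in A(z)$, $U_z\preceq U_z^b$. For distinct $b,x\in A(z)$, $U_z^x\preceq U_z^{b,x}$.*

*Proof.* For any valuation, the first property at all regions implies the second. To see this, condition on $\Psi_x$ and apply the first property to the subregion containing $b$, where $b$ is feasible by Assumption 3.

We prove the first property for $U^k$ by induction and then pass to the limit. It is clear for $k=0$. Suppose it holds for $k$. Since $\varphi_z^{k+1,b}(q)\ge q$, it remains to show that

$$\varphi_z^{k+1,b}(q)\ge\delta\varphi_z^{k,x}(q)\qquad\text{for all }x\in A(z),\ q\ge0.$$

For $x=b$ this follows from monotonicity in $k$. For $x\ne b$, sample $b$ and let $z'$ be the subregion containing $x$. By Assumption 3, $x\in A(z')$. Put $Y=\max\{q,\bar U^k(D(z,b)-z')\}$. Then

$$\varphi_z^{k+1,b}(q)\ \ge\ \mathbb E\varphi_{z'}^{k+1}(Y)\ \ge\ \delta\,\mathbb E\varphi_{z'}^{k,x}(Y)\ =\ \delta\,\mathbb E\max\{U_z^{k,b,x},q\}\ \ge\ \delta\varphi_z^{k,x}(q).$$

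The three inequalities use, in order, monotonicity in $k$, the recursion at $z'$, and the second property for $U^k$. □

### B.2 The Shortlist

**Lemma 5.** *There are Borel choices $x_1(z),\dots,x_n(z)\in A(z)$ such that, whenever $q\ge0$ and $\varphi_z(q)>q$, some $j$ satisfies $\delta^{1/2}\varphi_z^{x_j}(q)\ge\varphi_z(q)$.*

*Proof.* Drop the subscript $z$ and put $\lambda=\delta^{-1/4}$. Since $\ln(1/\delta)\ge1/H$, we have $\lambda^n\ge H$. Let $q_j$ be the least $q\ge0$ with $\varphi(q)\ge\lambda^{j-1}\varphi(0)$. Let $x_j$ be the first location in the menu with $\lambda\varphi^{x_j}(q_j)\ge\sup_x\varphi^x(q_j)$.

Suppose $\varphi(q)>q$. By (4) and the bound $\varphi^x(q)\le\varphi^x(0)+q$,

$$\varphi(q)\le\varphi(0)+\delta q\le\varphi(0)+\delta\varphi(q).$$

Thus $\varphi(q)\le H\varphi(0)$, and some $j\le n$ has $\lambda^{j-1}\varphi(0)\le\varphi(q)\le\lambda^j\varphi(0)$. For this $j$ we have $q_j\le q$ and $\varphi(q)\le\lambda\varphi(q_j)$. Also $\varphi(q_j)>q_j$, because $\varphi(q)-q$ is nonincreasing. Applying (4) at $q_j$,

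$$\varphi^{x_j}(q)\ge\varphi^{x_j}(q_j)\ge\frac{\varphi(q_j)}{\lambda\delta}\ge\frac{\varphi(q)}{\lambda^2\delta}=\delta^{-1/2}\varphi(q).\qquad\square$$

### B.3 Proof of Theorem 2

For part (i), use the protocol of Section 3.2 with the shortlists of Lemma 5. Let $\beta=\delta^{1/\kappa}$, so that $\beta^L=\delta^{1/2}$.

*Step 1: the outcome of a chase.* Start from $(z,w)$ and chase a location $x\in A(z)$. Suppose the chase surely ends within $k$ experiments, and let $\tilde m$ be the resulting portfolio of descendants. We claim that

$$U_z^x\preceq\bar U(\tilde m).\tag{5}$$

We argue by induction on $k$. If the first sampled location $b$ equals $x$, the two sides have the same law. Otherwise Lemma 4 gives $U_z^x\preceq U_z^{b,x}$. Conditional on $\Psi_b$, the latter variable is the maximum of $U_{z'}^x$ and the independent variable $\bar U(D(z,b)-z')$, where $z'$ is the subregion containing $x$. The induction hypothesis for $z'$ and its agenda gives (5).

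*Step 2: comparison of single arms.* Let $X_{z,w}$ be the equivalent payoff of $(z,w)$ under the protocol at discount factor $\beta$. It is nonnegative, because a negative safe arm is never useful. Let $t$ be the least nonnegative number such that

$$U_z\preceq X_{z,w}+t\qquad\text{for all }(z,w).$$

It exists and is at most $\bar v$. We show that $t'=\delta^{1/2}t$ has the same property, which forces $t=0$.

Fix $(z,w)$ and $q\ge0$. We need $\mathbb E\max\{X_{z,w}+t',q\}\ge\varphi_z(q)$. This is immediate if $\varphi_z(q)=q$. Otherwise take $x=x_j$ from Lemma 5.

In the portfolio $(z,w)+\mathsf S(q-t')$, chase $x$ and then continue optimally under the protocol. By (2), the chase takes at most $L$ periods. By Theorem 1, the continuation value is the conditional expectation of $\max\{\bar X(\tilde m),q-t'\}$, which is nonnegative. Hence

$$\begin{aligned}\mathbb E\max\{X_{z,w},q-t'\}&\ge\delta^{1/2}\,\mathbb E\max\{\bar X(\tilde m),q-t'\}\\&\ge\delta^{1/2}\big(\mathbb E\max\{\bar X(\tilde m)+t,q\}-t\big)\\&\ge\delta^{1/2}\big(\mathbb E\max\{\bar U(\tilde m),q\}-t\big)\\&\ge\delta^{1/2}\big(\varphi_z^x(q)-t\big)\ \ge\ \varphi_z(q)-t'.\end{aligned}$$

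The second line uses $t'\le t$. The third applies the definition of $t$ to each arm of $\tilde m$. The last uses (5) and Lemma 5. Adding $t'$ to both sides gives the required inequality.

*Step 3: portfolios.* We now have $U_z\preceq X_{z,w}$ for all $(z,w)$. Theorem 1 and Lemma 3 give

$$W^\sigma_\beta(m)=\mathbb E\bar X(m)\ge\mathbb E\bar U(m)\ge W_\delta(m).$$

For part (ii), sample $x_j(z)$ with $j$ uniform on $\{1,\dots,n\}$, and let $\beta=\delta^{1/(2n)}$. If $\varphi_z(q)>q$, then Lemmas 4 and 5 and the inequality between arithmetic and geometric means give

$$\frac1n\sum_j\varphi_z^{x_j}(q)\ \ge\ \frac{n-1+\delta^{-1/2}}n\,\varphi_z(q)\ \ge\ \beta^{-1}\varphi_z(q).$$

Repeat Step 2 with a single experiment in place of the chase, with $\beta$ in place of $\delta^{1/2}$, and with this average in place of $\varphi_z^x(q)$. Step 3 is unchanged. □

### B.4 Proofs of the Corollaries

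*Proof of Corollary 1.* Put $\delta_0=\delta^\kappa$, and let $\sigma$ be the protocol of Theorem 2(i) for $\delta_0$. Since $\kappa(\delta_0)\le\kappa$, we have $\delta_0^{1/\kappa(\delta_0)}\le\delta$. Formula (1) also holds under a protocol, so values increase with the discount factor. Thus $W_\delta^\sigma\ge W_{\delta^\kappa}$.

For any flexible policy, $v_\tau\le v^*$ and $1-\delta^{\kappa\tau}\le\kappa(1-\delta^\tau)$. Therefore

$$v^*-\delta^{\kappa\tau}v_\tau\le\kappa\,(v^*-\delta^\tau v_\tau).$$

Taking expectations and infima gives $\mathbb Ev^*-W_\delta^\sigma\le\kappa(\mathbb Ev^*-W_\delta)$. □

*Proof of Corollary 2.* For (i), replace $v$ by $\min\{v,N\}$. By monotone convergence, the capped flexible value increases to $W_\delta(m)$ as $N\to\infty$. Apply Theorem 2 to a capped problem with $N$ large. Its index policy earns at least as much under the true payoffs.

For (ii), fix a flexible policy and let $M_t$ be the best known payoff at the end of period $t$. The policy earns at most $(1-\delta)\sum_t\delta^t\,\mathbb EM_t$.

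Now consider the problem in which experiments pay zero and the discount factor is $\delta_1$. Let $N$ be independent, with $\mathbb P(N=t)=(1-\delta/\delta_1)(\delta/\delta_1)^t$. Follow the policy through period $N$, and then use the best known alternative forever. This earns at least

$$\mathbb E[\delta_1^{N+1}M_N]=(\delta_1-\delta)\sum_t\delta^t\,\mathbb EM_t=(1-\varepsilon)(1-\delta)\sum_t\delta^t\,\mathbb EM_t.$$

Apply Theorem 2 to this problem. Restoring the nonnegative payoffs of experiments cannot lower the value of the protocol. □

## Appendix C Brownian R&D

*Proof of Proposition 1.* Add $c$ to all payoffs, so that (1) applies. Fix $y>0$ and put $s_0=(1-\delta)y\sqrt{2\pi}/\delta$. Define $\bar\ell$ by $\nu\sqrt{\bar\ell}/2=1.03\,s_0$. We consider two gaps of length at most $\bar\ell$, with endpoint payoffs at most $y$, and a safe arm $q\ge y$.

*Step 1: each gap is sampled at most once.* By telescoping,

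$$\mathbb E[\delta^\tau v_\tau]=q+\mathbb E\sum_{t<\tau}\delta^t\big(\delta\,\mathbb E_tv_{t+1}-v_t\big).$$

The outcome of an experiment is normal with mean at most $v_t$. If its standard deviation is $s$, then

$$\delta\,\mathbb E_tv_{t+1}-v_t\le\frac{\delta s}{\sqrt{2\pi}}-(1-\delta)y=(1-\delta)y\Big(\frac s{s_0}-1\Big).$$

Call the experiment *large* if $s>0.9s_0$, and *small* otherwise. The bound is at most $0.03(1-\delta)y$ for a large experiment and at most $-0.1(1-\delta)y$ for a small one.

A point at distances $a$ and $b$ from its observed neighbors has $s^2=\nu^2ab/(a+b)$. Since $0.81>\frac34(1.03)^2$, a large experiment requires $ab/(a+b)>3\bar\ell/16$. This forces $a+b>3\bar\ell/4$ and $a,b<3\bar\ell/4$. Afterwards every piece of the original gap is shorter than $3\bar\ell/4$. So each original gap admits at most one large experiment.

Because $2\times0.03<0.1$, a small experiment followed by any continuation is worse than stopping. We may therefore restrict attention to policies that sample each gap at most once.

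*Step 2: the two gaps.* Let $z_1$ have length $\bar\ell$ and endpoint payoffs $y-d$ and $y$, with $d>0$. Let $Y_\theta$ be its payoff at relative position $\theta\in[0,1]$. Let $z_2$ have length $\ell\le\bar\ell$ and both endpoint payoffs $y$, and let $Z$ be its midpoint payoff. The midpoint is always the best location in $z_2$, because all locations have the same mean and continuation values are convex.

For $q\ge y$, define

$$g_1(q,\theta)=\delta\,\mathbb E\max\{Y_\theta,q\},\qquad g_2(q)=\delta\,\mathbb E\max\{Z,q\},$$

$$f_1(q)=\max\{q,\max_\theta g_1(q,\theta)\},\qquad f_2(q)=\max\{q,g_2(q)\}.$$

As in Lemma 1, there are independent $X_1,X_2\ge y$ with $f_i(q)=\mathbb E\max\{X_i,q\}$ for $q\ge y$. Let $I_i$ be the least $q\ge y$ with $f_i(q)=q$. By Fubini's theorem, the values of starting with $z_1$ and with $z_2$ are

$$Q_1(q)=\max_\theta\ \mathbb Eg_1(\max\{q,X_2\},\theta),\qquad Q_2(q)=\mathbb Eg_2(\max\{q,X_1\}).$$

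By continuity, the suprema over rational locations are the same.

Choose $d$ small enough that $I_1>y$. The number $I_2$ is continuous in $\ell$ and equals $y$ for small $\ell$. It is strictly increasing once it exceeds $y$. At $\ell=\bar\ell$ we have $Y_\theta\preceq Z$, and so $I_2\ge I_1$. We can therefore choose $\ell$ with $I_2=I_1$.

*Step 3: the reversal.* Let $\Phi$ be the standard normal distribution function. Let $s(\theta)$ be the standard deviation of $Y_\theta$, and put $k=(\mathbb EY_\theta-q)/s(\theta)$. An interior maximizer of $g_1(q,\cdot)$ satisfies

$$d\,\Phi(k)/\Phi'(k)=-s'(\theta).$$

The ratio $\Phi/\Phi'$ is strictly increasing, so a given interior $\theta$ is a maximizer for at most one $q$. At $\theta\in\{0,1\}$ we have $g_1(q,\theta)=\delta q<f_1(q)$. The variable $X_2$ has a positive density on $(y,I_2)$. Hence $\mathbb Eg_1(X_2,\theta)<\mathbb Ef_1(X_2)$ for every $\theta$. By compactness,

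$$Q_1(y)<\mathbb E\max\{X_1,X_2\}=\mathbb Ef_2(X_1)=Q_2(y),$$

where the last equality uses $X_1\le I_1=I_2$. Also $Q_2(y)\ge f_1(y)>y$.

Now shorten $z_2$ slightly. The inequality $Q_2(y)>\max\{Q_1(y),y\}$ persists, while $I_2<I_1$. For $q'\in(I_2,I_1)$ we have $X_2<q'$, and $g_2(x)<x$ for all $x\ge q'$. Therefore

$$Q_1(q')=f_1(q')>q',\qquad Q_2(q')<\mathbb E\max\{q',X_1\}=f_1(q').$$

So $z_2$ is strictly best at the safe option $y$, and $z_1$ is strictly best at $q'$. □

## References

David B. Brown and James E. Smith. Optimal sequential exploration: Bandits, clairvoyants, and wildcats. *Operations Research*, 61(3):644–665, 2013.

Steven Callander. Searching and learning by trial and error. *American Economic Review*, 101(6):2277–2308, 2011.

Shuchi Chawla, Dimitris Christou, Amit Harlev, and Ziv Scully. Combinatorial selection with costly information. arXiv:2412.03860, 2024.

Shuchi Chawla, Dimitris Christou, and Trung Dang. Commitment gap via correlation gap. arXiv:2508.20246, 2025.

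Kevin D. Glazebrook. On a sufficient condition for superprocesses due to Whittle. *Journal of Applied Probability*, 19(1):99–110, 1982.

Dario Gori and Kourosh Khounsari. The boundary of indexability in locally correlated search. Working paper, September 2026.

Jean-Bastien Grill, Michal Valko, and Rémi Munos. Optimistic optimization of a Brownian. *Advances in Neural Information Processing Systems*, 31, 2018.

Boyan Jovanovic and Rafael Rob. Long waves and short waves: Growth through intensive and extensive search. *Econometrica*, 58(6):1391–1409, 1990.

Robert Kleinberg, Bo Waggoner, and E. Glen Weyl. Descending price optimally coordinates search. *ACM Conference on Economics and Computation*, 2016.

Kurt Mehlhorn. Nearly optimal binary search trees. *Acta Informatica*, 5:287–295, 1975.

Ester Samuel-Cahn. Comparison of threshold stop rules and maximum for independent nonnegative random variables. *Annals of Probability*, 12(4):1213–1216, 1984.

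Ziv Scully and Laura Doval. Local hedging approximately solves Pandora's box problems with nonobligatory inspection. arXiv:2410.19011, 2024.

Gideon Weiss. Branching bandit processes. *Probability in the Engineering and Informational Sciences*, 2(3):269–278, 1988.

Peter Whittle. Multi-armed bandits and the Gittins index. *Journal of the Royal Statistical Society, Series B*, 42(2):143–149, 1980.

Peter Whittle. Arm-acquiring bandits. *Annals of Probability*, 9(2):284–292, 1981.

Xianyi Wu and Xian Zhou. Open bandit processes with uncountable states and time-backward effects. *Journal of Applied Probability*, 50(2):388–402, 2013.

Yutong Zhang. Nested search. arXiv:2602.03720, 2026.
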